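# The dimension of solution sets in optimization problems for locally convex cone-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large the set of solutions sharing one optimal value can remain after a small perturbation of a cone-valued problem. The objective $f$ is lower semicontinuous and bounded below on a Banach space $X$, and its values lie in a convex set of exact entropy exponent $p$. It is perturbed to $f+gv$, where $v$ is a fixed neighborhood and $g\ge0$ is bounded and Lipschitz. For generic $g$, all these solution sets have Hausdorff dimension at most $\min\{n,p\}$ if $\dim X=n$, and at most $p(p+1)$ if $\dim X=\infty$. The bounds are best possible in every Banach space, even for continuous $f$. For objectives whose values are compact convex subsets of $\mathbb R^m$, $m\ge2$, they equal $\min\{n,(m-1)/2\}$ and $(m^2-1)/4$.

**Keywords** Locally convex cones · Set optimization · Well-posedness · Variational principles · Metric entropy

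**Mathematics Subject Classification** 49K40 · 46N10 · 58E30 · 41A46 · 28A78

## 1 Introduction

The locally convex cones of Keimel and Roth [10] include both ordered vector spaces and cones of convex sets. Azizi Mayvan and Motallebi [1,2] developed optimization and pointwise well-posedness in this setting. They showed that the solutions with a given optimal value form a singleton if the problem is well-posed there, and a compact set if it is generalized well-posed there [2, Proposition 2.1]. For a real objective the distinction disappears after a generic perturbation, since by the principle of Deville, Godefroy and Zizler [6] a single minimizer remains. We ask how much non-uniqueness remains when the objective takes values in an infinite-dimensional cone.

Through scalarization, this is a question about a family of real problems which all receive the same perturbation. Rocca [15] proved density and genericity theorems for well-posedness of vector problems at one efficient point. Topalova and Zlateva [16] obtained well-posedness of perturbed parametric problems at a residual set of parameters. The closest result that covers every member of a family is due to Bernard and Contreras [3, Theorem 5]. For a $k$-dimensional affine family of linear problems on a compact convex set, a generic perturbation leaves minimizing faces of dimension at most $k$. For continuous functions on a compact metric space, this means at most $k+1$ minimizers. It gives no bound in set optimization, where $k=\infty$.

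We show that metric entropy takes over the role of $k$. Suppose that $f$ is lower semicontinuous and bounded below on a Banach space $X$, with values in a set of exact exponent $p$ (Definition 2.1). Under perturbations $f+gv$ with $g\ge 0$ bounded and Lipschitz, the best generic bound for the dimension of all solution sets is
$$
D(X,p)=\begin{cases}\min\{n,p\}&\text{if }\dim X=n<\infty,\\ p(p+1)&\text{if }\dim X=\infty.\end{cases}\tag{1}
$$
Thus the bound $p$ holds in every finite dimension and fails in every infinite-dimensional Banach space, where a larger finite bound replaces it.

Section 2 reduces the question to scalar problems and gives examples. In Section 3 we prove the upper bound on all complete metric spaces, as a variational principle for families of real functions. In Section 4 we construct continuous objectives for which solution sets of nearly this dimension survive every sufficiently small $g$.

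We recall the terminology of [10]. An *ordered cone* $\mathcal P$ has an associative and commutative addition with neutral element $0$, a multiplication by non-negative reals obeying the usual rules, and a preorder $\le$ compatible with both. An *abstract neighborhood system* is a downward directed set $\mathcal V$ of elements $v\ge0$, closed under sums and positive multiples. The pair $(\mathcal P,\mathcal V)$ is a *full locally convex cone* if for all $a\in\mathcal P$ and $v\in\mathcal V$ there is $\lambda>0$ with $0\le a+\lambda v$. The *local preorder* $a\preceq_v b$ means that $a\le b+\varepsilon v$ for all $\varepsilon>0$.

Throughout, we fix such a cone and $v\in\mathcal V$ with $v\not\preceq_v0$. We write $\mathcal P_v$ for the subcone of *$v$-bounded* elements, that is, those with $a\le\lambda v$ for some $\lambda>0$.

## 2 Scalarization functions and solution sets

The scalarization function of [1,2] is $\varphi_{v,b}(a)=\inf\{t>0:a\le b+tv\}$. We need a signed version, analogous to the functional in [9]. For $a,b\in\mathcal P_v$, put
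$$
\psi(a,b)=\inf\{t-s:\ s,t\ge0,\ a+sv\le b+tv\}.
$$

**Lemma 2.1** *For $a,b,c,c'\in\mathcal P_v$ and $\lambda\ge0$:*

(a) *$\varphi_{v,b}(a)=\max\{\psi(a,b),0\}$, so that $a\preceq_vb$ if and only if $\psi(a,b)\le0$;*

(b) *$\psi$ is finite, $\psi(a,a)=0$ and $\psi(a,c)\le\psi(a,b)+\psi(b,c)$;*

(c) *$\psi(a+\lambda v,b)=\psi(a,b)+\lambda$, $\ \psi(a,b+\lambda v)=\psi(a,b)-\lambda$ and $\psi(\lambda a,\lambda b)=\lambda\psi(a,b)$;*

(d) *$\psi(a+c,b+c')\le\psi(a,b)+\psi(c,c')$ and $\psi(a+c,b+c)=\psi(a,b)$.*

*Proof* Clearly $\psi(a,b)\le\varphi_{v,b}(a)<\infty$. If $t>\max\{\psi(a,b),0\}$, then $a+sv\le(b+tv)+sv$ for some $s\ge0$. By induction $na+sv\le n(b+tv)+sv$, so $a\le b+(t+s/n)v$ for all $n$. This proves (a).

The inequalities in (b) and (d), and (c) for $\lambda>0$, follow from the definition, with the value $-\infty$ allowed for the moment. By (a), $\psi(0,0)=\psi(v,0)-1>-1$, so homogeneity gives $\psi(0,0)=0$. Now $0\le\psi(0,a)+\psi(a,b)+\psi(b,0)$ shows that $\psi$ is finite, and $\psi(a,a)\le2\psi(a,a)\le0$ gives $\psi(a,a)=0$.

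Finally, replacing $a$ by $b$ one summand at a time yields $\psi(na+c,nb+c)\le n\psi(a+c,b+c)$. Hence
$$n\psi(a,b)\le\psi(0,c)+n\psi(a+c,b+c)+\psi(c,0).$$
Dividing by $n$ and letting $n\to\infty$ completes (d). □

It follows that $d_v(a,b)=\max\{\psi(a,b),\psi(b,a)\}$ is a pseudometric on $\mathcal P_v$ with convex balls, for which the cone operations are continuous. The function $\psi$ is $1$-Lipschitz in each variable, and
$$
\psi(a+c,b+c')\ge\psi(a,b)-d_v(c,c').\tag{2}
$$
Metric and topological notions in $\mathcal P_v$ refer to $d_v$ unless stated otherwise.

For a pseudometric space $Y$, let $N(Y,\varepsilon)$ be the least number of closed $\varepsilon$-balls covering $Y$. The *entropy exponent* $\operatorname{ent}Y\in[0,\infty]$ is the infimum of those $s>0$ for which every bounded $Y'\subseteq Y$ satisfies $\log N(Y',\varepsilon)=O(\varepsilon^{-s})$ as $\varepsilon\to0$. A normed space has exponent $0$ if it is finite-dimensional, and $\infty$ otherwise. The Hausdorff and lower box dimensions of a compact set $S$ satisfy
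$$
\dim_HS\le\underline{\dim}_BS=\liminf_{r\to0}\frac{\log N(S,r)}{\log(1/r)}.
$$

**Definition 2.1** A *value set* is a non-empty convex set $G\subseteq\mathcal P_v$ with $G+tv\subseteq G$ for all $t\ge0$. An *$\varepsilon$-antichain* is a set in which $\psi(a,b)\ge\varepsilon$ for every ordered pair of distinct elements. A value set $G$ has *exact exponent* $p\in(0,\infty)$ if

(i) $G$ is complete and $\operatorname{ent}G\le p$;

(ii) some bounded $G_0\subseteq G$ contains, for each $p'<p$ and all sufficiently small $\varepsilon$, an $\varepsilon$-antichain with at least $\exp(\varepsilon^{-p'})$ elements.

**Example 2.1** (i) Let $\mathcal K^m$, $m\ge2$, be the cone of non-empty compact convex subsets of $\mathbb R^m$, ordered by inclusion, and let $v$ be the Euclidean unit ball. Then $\psi$ is the maximum over the unit sphere of the difference of the support functions, and $d_v$ is the Hausdorff metric, which is complete. Bronshtein [4] proved that bounded subsets of $\mathcal K^m$ satisfy $\log N(\cdot,\varepsilon)=O(\varepsilon^{-(m-1)/2})$.

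In the other direction, as in [4,7], choose $2M$ unit vectors at mutual distances at least $\sqrt{2\varepsilon}$, with $M$ of order $\varepsilon^{-(m-1)/2}$. Their pairwise inner products are at most $1-\varepsilon$. So the convex hulls of the $M$-element subsets form an $\varepsilon$-antichain with at least $2^M$ elements. Thus $\mathcal K^m$ has exact exponent $(m-1)/2$.

(ii) Give $C([0,1]^m)$ the pointwise order, and let $v=1$ and $0<\tau\le1$. Let $G$ consist of the functions with $|a(y)-a(y')|\le|y-y'|^\tau$. Then $\operatorname{ent}G\le m/\tau$ by [11]. Take $2M$ points $y_i$ at mutual distances at least $\varepsilon^{1/\tau}$, with $M$ of order $\varepsilon^{-m/\tau}$. The maxima of $M$ of the functions $(\varepsilon-|y-y_i|^\tau)_+$ form an $\varepsilon$-antichain. So $G$ has exact exponent $m/\tau$.

Let $(X,\rho)$ be a non-empty metric space and $G$ a value set. We call $f:X\to G$ *admissible* if it has the following two properties:

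- it is bounded below: there is $\lambda>0$ with $0\le f(x)+\lambda v$ for all $x$;
- it is lower semicontinuous: for all $x$ and $\varepsilon>0$, we have $f(x)\le f(y)+\varepsilon v$ for all $y$ near $x$.

The second property follows from continuity in the lower topology, the hypothesis used in [2]. Bounded continuous functions are admissible.

Let $L(X)$ be the Banach space of bounded Lipschitz real functions with norm $\|g\|=\max\{\|g\|_\infty,\operatorname{Lip}g\}$, and let $L_+(X)$ be the set of its non-negative members. For $g\in L_+(X)$, put
$$
f_g(x)=f(x)+g(x)v,\qquad S_g(y)=\{x\in X:f_g(x)\preceq_vf_g(y)\}.
$$
As in [2], $\hat x$ is an *optimal solution*, written $\hat x\in\operatorname{Eff}(X,f_g,\preceq_v)$, if $f_g(\hat x)\preceq_vf_g(x)$ for all $x\in S_g(\hat x)$. We then call $S_g(\hat x)$ the *solution set at $\hat x$*. The problem is *generalized well-posed at $\hat x$* if every net with $\limsup_i\psi(f_g(x_i),f_g(\hat x))\le0$ has a cluster point in $S_g(\hat x)$. These nets include the minimizing nets of [2, Definition 2.1].

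**Lemma 2.2** *Let $f$ be admissible and $u_b(x)=\psi(f(x),b)$ for $b\in G$. Each $u_b$ is lower semicontinuous and bounded below, and $\|u_b-u_{b'}\|_\infty\le d_v(b,b')$. If $\hat x\in\operatorname{Eff}(X,f_g,\preceq_v)$ and $b=f_g(\hat x)$, then*
$$\min(u_b+g)=0\qquad\text{and}\qquad S_g(\hat x)=\operatorname{argmin}(u_b+g).$$

*Proof* The first assertions follow from the triangle inequality for $\psi$. We have $u_b+g=\psi(f_g(\cdot),b)$, which is positive outside $S_g(\hat x)$. For $x\in S_g(\hat x)$, both $\psi(f_g(x),b)$ and $\psi(b,f_g(x))$ are non-positive. Their sum is non-negative, so both vanish. □

## 3 A variational principle and upper bounds

For a real function $u$ that is bounded below, write $\Omega(u,\delta)=\{x:u(x)\le\inf u+\delta\}$. The first lemma uses the exponential shifts of Miller, Peng and Xu [14]. The tail estimate in its proof is the one in [13].

**Lemma 3.1** *Let $F\subseteq\mathbb R^n$ be finite and non-empty, $\tau>0$ and $k=\lceil3\log(2|F|)\rceil$. There is $w\in[0,\tau\log(2n)]^n$ such that, for every $c\in F$, at most $k$ indices $i$ satisfy $c_i+w_i\le\min_j(c_j+w_j)+\tau$.*

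*Proof* We may assume $k<n$. Let $E_1,\dots,E_n$ be independent exponential variables with mean $\tau$, and let $w_i=\tau\log(2n)-E_i$. With probability at least $1/2$, all $w_i$ are non-negative.

Fix $c\in F$ and put $Y_i=E_i-c_i$. For every real $y$,
$$
\mathbb P(y<Y_i\le y+\tau)\le(1-e^{-1})\,\mathbb P(Y_i>y).
$$
For a set $I$ of $k$ indices, let $y_I=\max_{j\notin I}Y_j$. Almost surely the $Y_i$ are distinct. If more than $k$ of them are within $\tau$ of their maximum, then some $I$ satisfies $y_I<Y_i\le y_I+\tau$ for all $i\in I$. Conditioning on $(Y_j)_{j\notin I}$, we bound the probability of this by
$$
(1-e^{-1})^k\sum_I\mathbb P(Y_i>y_I\text{ for all }i\in I)=(1-e^{-1})^k<e^{-k/3}\le\frac1{2|F|}.
$$
A union bound over $F$ finishes the proof. □

Families of real functions are given the distance $\|u-u'\|_\infty$.

**Lemma 3.2** *Let $\mathcal U$ be a totally bounded family of functions $X\to\mathbb R$, each bounded below, and let $\eta,r\in(0,1]$. Suppose that $z_1,\dots,z_n\in X$ satisfy*
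$$
\min_i\inf_x\big(u(x)+\eta\rho(x,z_i)\big)\le\inf u+\eta r/4\qquad(u\in\mathcal U).\tag{3}
$$
*Put $\delta=\eta r/(8\log(2n))$. There is $g\in L_+(X)$ with $\|g\|\le\eta$ such that, for every $u\in\mathcal U$, the set $\Omega(u+g,\delta)$ is covered by at most $\lceil3\log(2N(\mathcal U,\delta/2))\rceil$ of the balls of radius $r$ about the $z_i$.*

*Proof* Let $c_i(u)=\inf_x(u(x)+\eta\rho(x,z_i))$, which is $1$-Lipschitz in $u$. Apply Lemma 3.1 with $\tau=2\delta$ to the vectors $c(u')$, where $u'$ runs over a smallest $\delta/2$-net of $\mathcal U$. We obtain $w\in[0,\eta r/4]^n$ such that, for every $u\in\mathcal U$, at most the stated number of indices satisfy
$$
c_i(u)+w_i\le\mu(u)+\delta,\qquad\text{where }\mu(u)=\min_j(c_j(u)+w_j).\tag{4}
$$
Define
$$g(x)=\min\Big\{\eta r,\ \min_i\big(w_i+\eta\rho(x,z_i)\big)\Big\}.$$
By (3), $\inf(u+g)\le\mu(u)\le\inf u+\eta r/2$. If $x\in\Omega(u+g,\delta)$, then
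$$u(x)+g(x)\le\mu(u)+\delta<\inf u+\eta r,$$
so $g(x)<\eta r$. Hence $g(x)=w_i+\eta\rho(x,z_i)$ for some $i$. This index satisfies (4), and $\rho(x,z_i)<r$. □

**Theorem 3.1** *Let $X$ be a complete metric space. Let $\mathcal U$ be a totally bounded family of lower semicontinuous functions $X\to\mathbb R$, each bounded below, with $\operatorname{ent}\mathcal U\le p<\infty$. For every $g$ in a dense $G_\delta$ subset of $L(X)$, and for all $u\in\mathcal U$, the set $\operatorname{argmin}(u+g)$ is non-empty and compact, contains a cluster point of every minimizing net, and satisfies*
$$
\underline{\dim}_B\operatorname{argmin}(u+g)\le p\big(1+\min\{p,\operatorname{ent}X\}\big).
$$

*Proof* We use the Baire category scheme of [6]. Denote the claimed bound by $D$. Let $O_j$ be the set of those $g$ for which there are $r\in(0,1/j)$ and $\delta>0$ such that each $\Omega(u+g,\delta)$, $u\in\mathcal U$, is covered by at most $r^{-D-1/j}$ balls of radius $r$. If $\|g'-g\|_\infty<\delta/4$, then $\Omega(u+g',\delta/2)\subseteq\Omega(u+g,\delta)$. So $O_j$ is open, even in the uniform norm.

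Adding a fixed element of $L(X)$ to all members of $\mathcal U$ preserves the hypotheses. For density it is therefore enough to find, for each $\eta\in(0,1]$, an element of $O_j$ of norm at most $2\eta$. Choose $p'>p$ and $s'>\min\{p,\operatorname{ent}X\}$ with $p'(1+s')<D+1/j$. We first arrange that, for all small $r$, condition (3) holds with
$$
\log(2n)=O(r^{-s'}).\tag{5}
$$

Condition (3) always holds if we choose one point from $\Omega(u',\eta r/12)$ for each $u'$ in a smallest $\eta r/12$-net of $\mathcal U$. This gives (5) when $p\le\operatorname{ent}X$.

If $\operatorname{ent}X<p$, apply Lemma 3.2 once with this choice and $r=1$, and add the resulting function to the members of $\mathcal U$. There are now $\delta_1>0$ and a bounded set $Y$ with $\Omega(u,\delta_1)\subseteq Y$ for all $u\in\mathcal U$. When $\eta r/8\le\delta_1$, a smallest $r/8$-net of $Y$ satisfies (3) and (5).

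In both cases Lemma 3.2 applies with $1/\delta=O(r^{-1-s'})$, and it gives covers by $O(r^{-p'(1+s')})$ balls. For small $r$ this is less than $r^{-D-1/j}$. Thus $O_j$ is dense.

Let $g\in\bigcap_jO_j$ and $u\in\mathcal U$. For every $r>0$, a minimizing net for $u+g$ eventually lies in a finite union of balls of radius $r$. A universal subnet is therefore Cauchy, and its limit is a minimizer by lower semicontinuity. The set of minimizers is closed and lies in every $\Omega(u+g,\delta)$. Hence it is compact, with lower box dimension at most $D$. □

**Remark 3.1** If $X$ is a Hilbert space, Theorem 3.1 also holds in the closed subspace of $C^1$ functions in $L(X)$. Indeed, $O_j$ is open in the uniform norm, and each element of $L(X)$ is a uniform limit of $C^1$ functions of no larger norm [12].

**Theorem 3.2** *Let $X$ be a complete metric space, $G$ a value set with $\operatorname{ent}G\le p<\infty$, and $f:X\to G$ admissible. For every $g$ in a dense $G_\delta$ subset of $L_+(X)$, the problem $(X,f_g,\preceq_v)$ has optimal solutions, and at each optimal solution $\hat x$ it is generalized well-posed, with $S_g(\hat x)$ compact and*
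$$
\underline{\dim}_BS_g(\hat x)\le p\big(1+\min\{p,\operatorname{ent}X\}\big).
$$

*Proof* Write $G$ as a countable union of bounded sets $G_j$. By Lemma 2.2, Theorem 3.1 applies to each family $\{u_b:b\in G_j\}$. Since $L_+(X)$ is the closure of its interior, the intersection of the resulting sets with $L_+(X)$ is a dense $G_\delta$ in $L_+(X)$. For $g$ in this set, Lemma 2.2 gives all assertions except existence.

For existence, fix $b\in G$ and consider the non-empty compact set $M=\operatorname{argmin}(u_b+g)$. For $y\in M$, the set $S_g(y)$ is closed, and it lies in $M$ by the triangle inequality. By compactness and Zorn's lemma, one of these sets, say $S_g(\hat x)$, is minimal under inclusion. Then $\hat x$ is optimal. □

## 4 Persistent solution sets and sharpness

We build a family of real functions in which, for any given Lipschitz perturbation, some member has many minimizers. Then we place its parameter space in the cone as an antichain, so that these minimizers become optimal solutions.

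Fix a real $R\ge4$ and an integer $\ell\ge2$. On a product $\prod_{k\ge1}\Sigma_k$ of finite sets, let $\rho(t,t')=R^{-k}$, where $k$ is the first index with $t_k\ne t'_k$. Write $t|k=(t_1,\dots,t_k)$. Products of two such spaces carry the maximum metric. Put
$$
Q=\{0,1\}^{\mathbb N},\qquad A=\{1,\dots,\ell\}^{\mathbb N},\qquad d=\dim_HA=\frac{\log\ell}{\log R}.
$$

The next lemma accounts for the second factor in the bound. On a space with enough branching, adding noise and minimizing over randomly chosen fibers turns a Lipschitz function into one that is Hölder of order almost $1+s$.

**Lemma 4.1** *Let $s\ge0$, and let $\ell$ be a power of $2$ if $s>0$. There are a product $T=\prod\Sigma_k$ and finite sets $H_k$, with $\log|\Sigma_k|$ and $\log|H_k|$ both $O(R^{sk})$, a constant $C$, and, for each $h\in H=\prod H_k$, a continuous function $\xi_h:T\to\mathbb R$ and a $1$-Lipschitz map $\pi_h:T\to A$, such that:*

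(a) *If $h|(k-1)=h'|(k-1)$, then $\|\xi_h-\xi_{h'}\|_\infty\le8R^{-k}$ and $\pi_h(t)|(k-1)=\pi_{h'}(t)|(k-1)$ for all $t$.*

(b) *For every $1$-Lipschitz $\gamma:T\times Q\to\mathbb R$ there is $h\in H$ such that $\pi_h$ is onto and the function*
$$
V(\alpha,\beta)=\min\{\gamma(t,\beta)+\xi_h(t):\pi_h(t)=\alpha\}
$$
*satisfies $|V(\alpha,\beta)-V(\alpha',\beta)|\le CkR^{-(1+s)k}$ whenever $k\ge1$, $\beta\in Q$ and $\alpha|(k-1)=\alpha'|(k-1)$.*

*Proof* For $s=0$, take $T=A$, let $H$ be a single point, and put $\xi_h=0$ and $\pi_h=\mathrm{id}$.

Let $s>0$. Choose an integer $J\ge1+s$, and then a positive integer $q$ with
$$
\sum_{k\ge1}\ell^{k-1}2^{Jk}(\ell^2+1)2^{-qk}<1.\tag{6}
$$
Put
$$
\nu_k=2\big(qk+\lceil R^{sk}\rceil\big),\qquad\delta_k=6R^{-k}/\nu_k\le3R^{-(1+s)k}.
$$
Let $\Sigma_k$ have $2^{\nu_k}$ elements, and let $T_k=\Sigma_1\times\dots\times\Sigma_k$.

We use the usual construction of pairwise independent variables (cf. [5]). Identify $T_k$ with a subset of the field $\mathbb F_k$ with $\ell|T_k|$ elements. Let $H_k$ be the set of all $|\mathbb F_k|^2$ affine maps of $\mathbb F_k$ into itself, so that $\log|H_k|=O(R^{sk})$. If $h_k\in H_k$ is uniformly distributed, the values $h_k(y)$, $y\in T_k$, are uniform and pairwise independent.

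Since $\ell2^{\nu_k}$ divides $|\mathbb F_k|$, we can fix a map $\mathbb F_k\to\{0,\dots,\nu_k\}\times\{1,\dots,\ell\}$ which sends the uniform distribution to that of an independent pair $(\Gamma,\Lambda)$, with $\Lambda$ uniform and
$$\mathbb P(\Gamma\ge i)=2^{-i}\qquad(0\le i\le\nu_k).$$
For $y\in T_k$, let $(\Gamma(y),\Lambda(y))$ be the image of $h_k(y)$. Define
$$
\xi_h(t)=-\sum_{k\ge1}\delta_k\Gamma(t|k),\qquad\pi_h(t)=\big(\Lambda(t|k)\big)_{k\ge1}.
$$
As $0\le\delta_k\Gamma(t|k)\le6R^{-k}$, everything except (b) is immediate.

Given $\gamma$, choose the $h_k$ independently and uniformly. For a finite word $w$ in $\{1,\dots,\ell\}$, put
$$
M_\beta(w)=\min\{\gamma(t,\beta)+\xi_h(t):\pi_h(t)\text{ begins with }w\},
$$
with $\min\emptyset=+\infty$. We claim that, for fixed $\beta$ and a fixed word $w$ of length $k-1$, the inequalities
$$
M_\beta(w\lambda)\le M_\beta(w)+(2qk+1)\delta_k\qquad(\lambda=1,\dots,\ell)\tag{7}
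$$
all hold with probability at least $1-(\ell^2+1)2^{-qk}$.

Condition on all $h_j$ with $j\ne k$. This determines the set $Y$ of those $y\in T_k$ with $(\Lambda(y|j))_{j<k}=w$. We may assume $Y\ne\emptyset$, since otherwise (7) is trivial. For $y\in Y$, the minimum of $\gamma(\cdot,\beta)+\xi_h$ on $\{t:t|k=y\}$ has the form $a_y-\delta_k\Gamma(y)$, where $a_y$ is determined by the conditioning. If $y'\in T_k$ and $y'|(k-1)=y|(k-1)$, then $y'\in Y$ and
$$
|a_y-a_{y'}|\le R^{-k}+\sum_{j>k}6R^{-j}\le3R^{-k}=\delta_k\nu_k/2.\tag{8}
$$

Let $a_*=\min_Ya_y$. For integers $i\ge0$, let $Z_i$ count the $y\in Y$ with
$$a_y-\delta_k\Gamma(y)\le a_*-i\delta_k.$$
The distribution of $\Gamma$ gives $\mathbb EZ_{i+1}\le\frac12\mathbb EZ_i$. Applying (8) to a $y$ with $a_y=a_*$, we get
$$\mathbb EZ_0\ge2^{\nu_k}2^{-\nu_k/2}\ge2^{qk}.$$
Let $i$ be the largest integer with $\mathbb EZ_i\ge2^{qk}$. Then $\mathbb EZ_{i+1+2qk}<2^{-qk}$. So, outside an event of probability at most $2^{-qk}$,
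$$
M_\beta(w)>a_*-(i+1+2qk)\delta_k.
$$

For each $\lambda$, consider the number of $y$ counted by $Z_i$ that also have $\Lambda(y)=\lambda$. It is a sum of pairwise independent indicators, with mean at least $2^{qk}/\ell$ and variance at most its mean. By Chebyshev's inequality it vanishes with probability at most $\ell2^{-qk}$. When it does not vanish, $M_\beta(w\lambda)\le a_*-i\delta_k$. This proves the claim.

By (6), there is one $h$ for which (7) holds for all $k$, all $w$ of length $k-1$, and all $2^{Jk}$ sequences $\beta$ that vanish after position $Jk$. By induction on the length of $w$, all $M_\beta(w)$ are then finite. They are $1$-Lipschitz in $\beta$, so for every $\beta\in Q$,
$$
0\le M_\beta(w\lambda)-M_\beta(w)\le\Delta_k:=(2qk+1)\delta_k+2R^{-Jk}.
$$
By compactness, $\pi_h$ is onto and $V(\alpha,\beta)=\lim_kM_\beta(\alpha|k)$. Therefore
$$
0\le V(\alpha,\beta)-M_\beta(\alpha|(k-1))\le\sum_{j\ge k}\Delta_j\le CkR^{-(1+s)k},
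$$
with $C$ independent of $\gamma$. This proves (b). □

A function as regular as $V$ can be cancelled exactly, using a family of small entropy.

**Proposition 4.1** *Let $s$ and $T$ be as in Lemma 4.1. There are a compact ultrametric space $(B,\sigma)$ with*
$$\operatorname{ent}B\le\max\{s,\ d/(1+s)\},$$
*a $1$-Lipschitz injection $\beta:B\to Q$, and a Lipschitz map $b\mapsto W_b$ from $B$ to the non-negative functions in $C(T)$, such that for every $1$-Lipschitz $\gamma:T\times Q\to\mathbb R$ there is $b\in B$ with*
$$
\dim_H\operatorname{argmin}\big(\gamma(\cdot,\beta(b))+W_b\big)\ge d.
$$

*Proof* Put $\varepsilon_k=(C+1)kR^{-(1+s)k}$, so that $2\le\varepsilon_k/\varepsilon_{k+1}\le R^{1+s}$. Let $E_k$ be the set of all functions
$$c_k:\{1,\dots,\ell\}^k\to\varepsilon_{k+1}\mathbb Z\cap[0,3\varepsilon_k].$$
Then $\log|E_k|=O(\ell^k)=O(R^{dk})$. Let $B=H\times\prod E_k$. For distinct $b=(h,c)$ and $b'=(h',c')$, define
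$$
\sigma(b,b')=\max\big(\{R^{-k}:h_k\ne h'_k\}\cup\{\varepsilon_k:c_k\ne c'_k\}\big).
$$
This ultrametric induces the product topology. The bound on $\operatorname{ent}B$ follows from
$$
\log N(B,\varepsilon)\le\sum_{R^{-k}>\varepsilon}\log|H_k|+\sum_{\varepsilon_k>\varepsilon}\log|E_k|.
$$

Define
$$
W_b(t)=\xi_h(t)+\sum_{k\ge1}c_k(\pi_h(t)|k).
$$
Changing $c$ from index $k$ onwards changes $W_b$ by at most $6\varepsilon_k$. Changing $h$ from index $k$ onwards, which is possible only if $s>0$, changes it by at most $8R^{-k}+6\varepsilon_k=O(R^{-k})$. So $b\mapsto W_b$ is Lipschitz. Adding one constant makes all $W_b$ non-negative. This does not affect minimizers, and we omit the constant below.

Fix disjoint finite blocks of positions, the $k$th lying beyond position $(1+s)(k+1)$ and long enough to hold a binary code for $H_k\times E_k$. Let $\beta(b)$ carry the code of $(h_k,c_k)$ in the $k$th block and zeros elsewhere. Then $\beta$ is injective. If $b$ and $b'$ agree at all indices below $k$, then
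$$
\rho(\beta(b),\beta(b'))\le R^{-(1+s)(k+1)}\le\min\{R^{-k},\varepsilon_k\}.\tag{9}
$$
In particular, $\beta$ is $1$-Lipschitz.

Given $\gamma$, take $h$ and $V$ from Lemma 4.1(b), and put $U(\alpha,c)=V(\alpha,\beta(h,c))$. The function $V$ is $1$-Lipschitz in its second variable. So Lemma 4.1(b) and (9) give, for every $k\ge0$,
$$
|U(\alpha,c)-U(\alpha',c')|\le\varepsilon_{k+1}\quad\text{if }\alpha|k=\alpha'|k\text{ and }c_j=c'_j\text{ for }j<k.\tag{10}
$$

We choose $c_1,c_2,\dots$ and numbers $\theta_k$ so that
$$
\theta_k\le U(\alpha,c')+\sum_{j\le k}c_j(\alpha|j)\le\theta_k+2\varepsilon_{k+1}\tag{11}
$$
for all $\alpha$ and all $c'$ beginning with $c_1,\dots,c_k$. For $k=0$, take $\theta_0=\inf U$ and use (10).

Suppose that (11) holds for $k-1$, and put $\theta_k=\theta_{k-1}+2\varepsilon_k$. For a word $w$ of length $k$, let $I(w)$ be the infimum of
$$U(\alpha,c')+\sum_{j<k}c_j(\alpha|j)$$
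over all $\alpha$ beginning with $w$ and all $c'$ beginning with $c_1,\dots,c_{k-1}$. Then $0\le\theta_k-I(w)\le2\varepsilon_k$. By (10), all the values in this infimum lie in $[I(w),I(w)+\varepsilon_{k+1}]$. Let $c_k(w)$ be the least multiple of $\varepsilon_{k+1}$ that is at least $\theta_k-I(w)$. Then $c_k\in E_k$, and (11) holds for $k$.

Let $b=(h,c)$ and $\theta=\lim\theta_k$. By (11), the minimum of $\gamma(\cdot,\beta(b))+W_b$ on every fiber of $\pi_h$ equals $\theta$. Hence the $1$-Lipschitz map $\pi_h$ sends the set of global minimizers onto $A$. This set therefore has Hausdorff dimension at least $d$. □

In the next proof, the passage from global to local packings is a standard pigeonhole argument (cf. [17]).

**Lemma 4.2** *Let $G$ have exact exponent $p$, and let $(B,\sigma)$ be a compact ultrametric space with $\operatorname{ent}B<p$. There are a continuous map $K:B\to G$ and $c_0>0$ with*
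$$\psi(K(b'),K(b))\ge c_0\,\sigma(b,b')\qquad(b,b'\in B).$$

*Proof* Choose $\kappa>1$ with $\kappa^4\operatorname{ent}B<p$, and then $p',p''$ with $p'<p<p''<\kappa p'$. For small $\varepsilon$, the set $G_0$ contains an $\varepsilon^\kappa$-antichain with at least $\exp(\varepsilon^{-\kappa p'})$ elements. It is also covered by at most $\exp(\varepsilon^{-p''})$ balls of radius $\varepsilon$. So it contains an $\varepsilon^\kappa$-antichain $F(\varepsilon)$ of diameter at most $2\varepsilon$ with
$$|F(\varepsilon)|\ge\exp(\varepsilon^{-p})\ge N(B,\varepsilon^{\kappa^4}).$$

Let $\eta_{k+1}=\eta_k^{\kappa^2}$. Take $\eta_1$ so small that all $F(\eta_k)$ exist and
$$\eta_k^\kappa\ge(2^k+2)\eta_{k+1}\qquad(k\ge1).$$
The closed balls of radius $\eta_{k+2}=\eta_k^{\kappa^4}$ partition $B$ into at most $|F(\eta_k)|$ open sets. Hence there is a continuous $K_k:B\to F(\eta_k)$ such that $K_k(b)=K_k(b')$ exactly when $\sigma(b,b')\le\eta_{k+2}$.

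Fix $a_0\in G_0$. The $G$-valued maps $\sum_{k\le n}2^{-k}K_k+2^{-n}a_0$ form a uniformly Cauchy sequence, so they have a continuous uniform limit $K:B\to G$. For $b\ne b'$, let $k$ be the least index with $\sigma(b,b')>\eta_{k+2}$. By Lemma 2.1 and (2),
$$
\psi(K(b'),K(b))\ge2^{-k}\eta_k^\kappa-\sum_{j>k}2^{1-j}\eta_j\ge2^{-k}(\eta_k^\kappa-2\eta_{k+1})\ge\eta_{k+1}.
$$
If $k>1$, then $\eta_{k+1}\ge\sigma(b,b')$. If $k=1$, then $\eta_2\ge(\eta_2/\operatorname{diam}B)\,\sigma(b,b')$. □

**Proposition 4.2** *Let $G$ have exact exponent $p$. Let $s$ and $T$ be as in Lemma 4.1, with $s<p$ and $d<p(1+s)$. Suppose that there is a bi-Lipschitz embedding $e$ of $T\times Q$ into a metric space $X$. Then there are a bounded continuous $f:X\to G$ and $\eta>0$ such that, for every $g\in L_+(X)$ with $\|g\|\le\eta$, some $\hat x\in\operatorname{Eff}(X,f_g,\preceq_v)$ satisfies $\dim_HS_g(\hat x)\ge d$.*

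*Proof* Take $B$, $\beta$ and $W_b$ from Proposition 4.1. Since $\operatorname{ent}B<p$, Lemma 4.2 provides $K$ and $c_0$. Let $L$ be a Lipschitz constant of $b\mapsto W_b$, and choose $\tau>0$ with $\tau(L+1)<c_0$. The map $z(t,b)=e(t,\beta(b))$ is a homeomorphism of $T\times B$ onto a compact set $Z\subseteq X$. Define
$$
f_0(z(t,b))=K(b)+\tau W_b(t)v.
$$

We extend $f_0$ by Dugundji's formula [8]. Choose a locally finite partition of unity $(\chi_i)$ on $X\setminus Z$ and points $z_i\in Z$ with $\rho(x,z_i)\le3\rho(x,Z)$ whenever $\chi_i(x)>0$. Put $f_0(x)=\sum_i\chi_i(x)f_0(z_i)$ for $x\notin Z$. Since $G$ and the $d_v$-balls are convex, this is a bounded continuous extension with values in $G$. Now set
$$
\omega(x)=\min_{y\in Z}\big(d_v(f_0(x),f_0(y))+2\min\{1,\rho(x,y)\}\big),\qquad f=f_0+\omega v.
$$
The function $\omega$ is bounded and continuous, and it vanishes on $Z$.

Let $\eta=\min\{1,\tau/\operatorname{Lip}e\}$, and let $g\in L_+(X)$ with $\|g\|\le\eta$. Then $\gamma=\tau^{-1}g\circ e$ is $1$-Lipschitz. Take $b$ from Proposition 4.1. Let $\theta\ge0$ be the minimum of $\gamma(\cdot,\beta(b))+W_b$, and let $M$ be its set of minimizers. The set $S=z(M\times\{b\})$ has Hausdorff dimension at least $d$, and on it $f_g$ is constantly equal to $a=K(b)+\tau\theta v$.

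It suffices to show that $\psi(f_g(x),a)>0$ for all $x\notin S$. For then every $\hat x\in S$ is optimal and $S_g(\hat x)=S$.

For $x=z(t,b')\in Z$, we have
$$
\begin{aligned}
\psi(f_g(x),a)&=\psi(K(b'),K(b))+\tau\big(W_{b'}(t)+\gamma(t,\beta(b'))-\theta\big)\\
&\ge\big(c_0-\tau(L+1)\big)\sigma(b,b')+\tau\big(W_b(t)+\gamma(t,\beta(b))-\theta\big).
\end{aligned}
$$
This is non-negative, and it is positive unless $b'=b$ and $t\in M$.

For $x\notin Z$, let $y\in Z$ attain the minimum defining $\omega(x)$. Since $|g(y)-g(x)|\le\min\{1,\rho(x,y)\}$,
$$
\psi(f_g(y),f_g(x))=\psi(f_0(y),f_0(x))-\omega(x)+g(y)-g(x)\le-\min\{1,\rho(x,y)\}<0.
$$
Hence $\psi(f_g(x),a)\ge\psi(f_g(y),a)-\psi(f_g(y),f_g(x))>0$. □

We can now prove the main theorem.

**Theorem 4.1** *Let $X\ne\{0\}$ be a real Banach space, $G$ a value set of exact exponent $p$, and $D(X,p)$ the number in (1).*

(a) *For every admissible $f:X\to G$, there is a dense $G_\delta$ set of $g\in L_+(X)$ for which optimal solutions exist and*
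$$\dim_HS_g(\hat x)\le\underline{\dim}_BS_g(\hat x)\le D(X,p)\quad\text{for all }\hat x\in\operatorname{Eff}(X,f_g,\preceq_v).$$

(b) *For every $d\in(0,D(X,p))$, there are a bounded continuous $f:X\to G$ and $\eta>0$ such that, for every $g\in L_+(X)$ with $\|g\|\le\eta$,*
$$\dim_HS_g(\hat x)\ge d\quad\text{for some }\hat x\in\operatorname{Eff}(X,f_g,\preceq_v).$$

*Proof* Part (a) follows from Theorem 3.2, since a compact subset of $\mathbb R^n$ has box dimension at most $n$.

For (b), we provide the embedding required in Proposition 4.2. Suppose that uniformly bounded vectors $x_k(y,i)$, where $(y,i)\in\Sigma_k\times\{0,1\}$, have mutual distances in $[1,\frac23(R-1)]$ for each $k$. Put
$$
e(t,\beta)=\sum_{k\ge1}R^{-k}x_k(t_k,\beta_k).
$$
If two points first differ at index $k$, the distance between their images lies between $\frac13R^{-k}$ and $R^{1-k}$. So $e$ is bi-Lipschitz.

If $\dim X=n$, we may construct $e$ in the maximum norm of $\mathbb R^n$, as all norms are equivalent. Take $s=0$, $\ell=j^n$ and $R=j^{n/d}$. Since $d<n$, we have $R\ge4j$ for a large integer $j$. Identify the alphabet of $T=A$ with $\{0,\dots,j-1\}^n$, and let $x_k(y,i)=2y+(i,0,\dots,0)$. These vectors have mutual distances in $[1,2j-1]$.

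If $\dim X=\infty$, choose $s\in(0,p)$ with $d<p(1+s)$. Let $\ell$ be a power of $2$ so large that $R=\ell^{1/d}\ge4$. By Riesz's lemma, $X$ contains infinitely many unit vectors with mutual distances in $[1,2]$. Choose the $x_k(y,i)$ among them, distinct for each fixed $k$. □

**Remark 4.1** The intermediate values in Theorem 3.2 are also sharp. Let $G$ have exact exponent $p$, and let $0<s_0\le p$ and $0<d<p(1+s_0)$. Choose $s\in(0,s_0)$ with $d<p(1+s)$, and choose $\ell$ and $R$ as in the last paragraph. Proposition 4.2 applies to the compact space $X=T\times Q$, which has $\operatorname{ent}X\le s_0$. By Lemma 2.2, these examples also show that the bound in Theorem 3.1 cannot be lowered for such $p$.

Example 2.1(i) and Theorem 4.1 give the result for set optimization.

**Corollary 4.1** *Let $m\ge2$, let $X\neq\{0\}$ be a real Banach space, and let $f:X\to\mathcal K^m$ be admissible. Enlarge each set $f(x)$ by the ball of radius $g(x)$. For generic $g\in L_+(X)$, inclusion-minimal values exist, and each is attained on a compact set of Hausdorff dimension at most*
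$$
\min\Big\{n,\frac{m-1}2\Big\}\quad\text{if }\dim X=n,\qquad\qquad\frac{m^2-1}4\quad\text{if }\dim X=\infty.
$$
*Every smaller bound fails for some bounded Hausdorff-continuous $f$ and all sufficiently small $g\in L_+(X)$.*
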